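# ORDER-OPTIMAL FIXED DESIGNS FOR CLASSIFICATION IN RANKING AND SELECTION WITH COVARIATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The classification approach to ranking & selection (R&S) with covariates runs an R&S procedure at each point of a covariate design and retains only the selected systems. This paper asks how many design points, fixed in advance, are needed to select a $\delta$-good system with probability $1-\alpha$ at each covariate value. We consider $p$ systems, $\alpha<1/p$, covariates in $[0,1]^d$, and means with bounded gradients and Hölder smoothness $s\in(1,2]$. All that is known about the R&S procedure is its good-selection guarantee, with tolerance $\gamma\delta<\delta$. As $\delta\to0$ with the other parameters fixed, the worst-case number of design points has exact order $\delta^{-r-(d-r)/s}$. The effective dimension $r$ is $\min\{d,p-2\}$ if $p\ge3$ and $\gamma<p/(p+1)$, and $\min\{d,p-1\}$ otherwise. We also find the exact order for affine means. These orders are attained by a union of $r$-dimensional grids and a linear-programming classifier. For $p\ge3$, nearest-neighbor voting needs order $\delta^{-d}$ points under every fixed design.

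## 1 INTRODUCTION

In ranking & selection with covariates (R&S+C), one of $p$ systems must be chosen as soon as a covariate $\boldsymbol x_0$ is revealed, so all simulation takes place beforehand. A choice is *$\delta$-good* if its mean at $\boldsymbol x_0$ is within $\delta$ of the largest mean there. A method has a *pointwise probability of good selection (PGS) guarantee* if, for each $\boldsymbol x_0$, its choice is $\delta$-good with probability at least $1-\alpha$.

Keslin et al. (2022) proposed treating R&S+C as classification. They solve an ordinary R&S problem at each of $m$ design points, store the winner as a *label*, and decide at $\boldsymbol x_0$ by a vote among the nearest labels. They prove that this rule is consistent when $\alpha<1/p$, and they identify the choice of design as the main open issue.

A label records which system won, but not by how much. It is natural to ask what this loss of information costs. *If both the design and the classifier are chosen as well as possible, how many labels does a pointwise PGS guarantee require?* We study this question when the R&S procedure is run with tolerance $\gamma\delta$ for a fixed $\gamma<1$. Some slack is necessary, since no finite design gives a worst-case guarantee at $\gamma=1$ (Remark 1).

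For a $d$-dimensional covariate, a grid of order $\delta^{-d}$ points suffices. We show that for smooth means, resolution $\delta$ is needed in only $r$ directions at a time, where

$$
r=\begin{cases}\min\{d,\,p-2\}, & p\ge3\text{ and }\gamma<p/(p+1),\\[2pt] \min\{d,\,p-1\}, & \text{otherwise.}\end{cases}\tag{1}
$$

Thus the number of systems acts as a dimension. Moreover, when $3\le p\le d+1$, the exponent of the design size jumps at $\gamma=p/(p+1)$. For example, with three systems, affine means and any $d\ge2$, R&S tolerance $0.74\delta$ requires order $\delta^{-1}\log(1/\delta)$ design points, while tolerance $0.75\delta$ requires order $\delta^{-2}$.

The two values in (1) have a geometric explanation. Typically $p-1$ systems tie along a set of codimension $p-2$. The remaining system may be best only in a thin tube around that set, and the design must hit the tube. All $p$ systems tie along a smaller set, of codimension $p-1$. The difficult question is whether the design must also come close to this set, or whether a good decision there can be inferred from distant labels. We prove that such inference is always possible exactly when $\gamma<p/(p+1)$.

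Our results concern worst-case orders as $\delta\to0$, for designs chosen before any simulation. They count design points and not replications.

Section 2 discusses related work. Section 3 presents the classifier and design and proves matching upper and lower bounds. Section 4 compares them with voting and with metamodeling.

## 2 LITERATURE

Much of the R&S+C literature fits a metamodel to each system's outputs. For example, Shen et al. (2021) assume linear means and obtain a guarantee averaged over the covariate distribution. The work closest to ours is Keslin et al. (2025), which develops the classification approach further. They prove that a design with a pointwise PGS guarantee exists, and they give a post-experiment bound on the optimality gap at a future covariate. To our knowledge, the smallest order of such a design over all classifiers has not been determined.

With two systems, the problem resembles the recovery of a boundary from binary observations. Our exponent for $p=2$ is $1+(d-1)/s$, which is familiar from that setting (Korostelev and Tsybakov 1993). For more labels, Goldberg and Marmolejo-Cossío (2018) learn a partition into convex regions from sequentially chosen, exact queries. When there are few regions, they query only low-dimensional faces of the domain. Our design is not sequential, our labels are only approximately best, and our regions need not be convex.

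Kedad-Sidhoum et al. (2023, Lemma 3.2) show that if $p$ closed sets cover the boundary of a polytope of dimension at least $p$, then their convex hulls cover the polytope. This reduces covering questions to faces of dimension $p-1$. Lemma 1 below is a linear-programming form of that known reduction. In dimension $p-1$, however, $p$ convex sets can enclose an uncovered hollow (Klee 1951; Lehel and Tóth 2021), so convexity alone gives no further reduction. Our main new tool, Lemma 2, starts from this hollow configuration. It then uses the fact that all the sets arise from comparisons among the same $p$ means.

Our classifier minimizes the worst loss over the models that agree with the data. This principle is standard in optimal recovery (Micchelli and Rivlin 1977) and in minimax-regret preference elicitation (Boutilier et al. 2006). Plausible screening (Eckman et al. 2022) uses a related idea in simulation. Our contribution is to determine how small a design can make that worst loss at most $\delta$.

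## 3 R&S+C CLASSIFICATION AS A DESIGN PROBLEM

Let $\mathscr X=[0,1]^d$, and let $\|\cdot\|$ denote the maximum norm. An *instance* is a vector $\mu=(\mu_1,\dots,\mu_p)$ of mean functions. The *gap* of system $j$ is

$$
\Delta_j^\mu(\boldsymbol x)=\max_i\mu_i(\boldsymbol x)-\mu_j(\boldsymbol x).
$$

For known constants $L>0$, $K\ge0$ and $1<s\le2$, let $\mathscr M$ be the class of continuously differentiable instances such that, for all $j,\boldsymbol x,\boldsymbol y$,

$$
\|\nabla\mu_j(\boldsymbol x)\|_1\le L,\qquad \|\nabla\mu_j(\boldsymbol x)-\nabla\mu_j(\boldsymbol y)\|_1\le K\|\boldsymbol x-\boldsymbol y\|^{s-1}.
$$

The choice $K=0$ gives affine means. We write $\mathscr D_m=\{\boldsymbol x_1,\dots,\boldsymbol x_m\}\subset\mathscr X$ for the design and $R(\boldsymbol x_i)$ for the label at $\boldsymbol x_i$.

By (1), exactly one of the following holds.

- **Case A:** $r=\min\{d,p-1\}$. Set $\bar\gamma=1$.
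- **Case B:** $r=p-2<d$. Set $\bar\gamma=p/(p+1)$.

In both cases $\gamma<\bar\gamma$, so we can fix $\eta>0$ with

$$
\gamma+2\eta<\bar\gamma(1-\eta).\tag{2}
$$

Let the coarse spacing $h$ and the fine spacing $g$ be the largest reciprocals of positive integers satisfying

$$
2K(4h)^s\le\eta\delta,\qquad 2Lg\le\eta\delta.\tag{3}
$$

Then $g=\Theta(\delta)$. Also $h=\Theta(\delta^{1/s})$ if $K>0$, and $h=1$ if $K=0$. We take $\delta$ small enough that $g\le h/2$.

### 3.1 The Classifier

Given $\boldsymbol x_0$, let $\mathscr V(\boldsymbol x_0)$ be the set of *affine* instances $\nu$ such that $\|\nabla\nu_j\|_1\le L$ for all $j$ and

$$
\Delta^\nu_{R(\boldsymbol x_i)}(\boldsymbol x_i)\le(\gamma+\eta)\delta\quad\text{whenever }\|\boldsymbol x_i-\boldsymbol x_0\|\le4h.
$$

These are the local linear models under which the nearby labels are nearly optimal. They form a polyhedron in $p(d+1)$ coefficients, which contains the zero instance. Define

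$$
U_j(\boldsymbol x_0)=\sup_{\nu\in\mathscr V(\boldsymbol x_0)}\Delta_j^\nu(\boldsymbol x_0),\qquad \widehat j(\boldsymbol x_0)\in\operatorname*{argmin}_j U_j(\boldsymbol x_0).\tag{4}
$$

The values $U_j(\boldsymbol x_0)$, some of which may be infinite, are obtained from $p(p-1)$ linear programs.

### 3.2 The Design

We first define an $r$-dimensional subset of $\mathscr X$, called the *frame*.

In Case A, the frame consists of the points having at least $d-r$ coordinates in $h\mathbb Z$.

In Case B, it consists of the points having $d-r-1$ coordinates in $h\mathbb Z$ and one further coordinate in a finite set $T\subset[0,1]$. To define $T$, let $M$ be the integer supplied by Lemma 2 below for the ratio $(\gamma+2\eta)/(1-\eta)$. It does not depend on $\delta$. The set $T$ consists of

- all multiples of $h/M$ in $[0,1]$, and
- for each $b\in\{h/2,h/4,\dots\}$ with $b>g/2$, all multiples of $b/M$ in $[0,1]$ that are within $4b$ of $0$ or $1$.

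Thus $|T|=O(1/h+\log(1/g))$. The refinement near the endpoints gives the following property.

**(T)** For $t\in[g,1-g]$, put $\rho(t)=\min\{h,t,1-t\}$ and $I(t)=[t-\rho(t),t+\rho(t)]$. Every closed subinterval of $I(t)$ of length $\rho(t)/M$ meets $T$.

This is immediate if $\rho(t)=h$. Otherwise, choose $b\in\{h/2,h/4,\dots\}$ with $b\le\rho(t)<2b$. Then $b>g/2$ and $I(t)$ lies within $4b$ of an endpoint, so (T) follows.

In either case, the design is obtained by restricting the $r$ free coordinates of each piece of the frame to $g\mathbb Z$. Every frame point is then within $g$ of a design point.

**Algorithm 1** R&S+C classifier on a frame

1. Construct the design $\mathscr D_m$ above.
2. At each design point, run an R&S procedure with tolerance $\gamma\delta$ and error probability $\alpha/m$, and store the label.
3. When $\boldsymbol x_0$ is observed, return $\widehat j(\boldsymbol x_0)$ from (4).

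### 3.3 Guarantees

We compare Algorithm 1 with all methods that operate under the following assumptions.

**(A1):** $\mathscr X=[0,1]^d$ with $d\ge1$, and $p\ge2$, $0<\alpha<1/p$, $0\le\gamma<1$.

**(A2):** $\mu\in\mathscr M$.

**(A3):** The user chooses $\alpha_0\in(0,1)$. Given the design, each label satisfies $\Pr\{\Delta^\mu_{R(\boldsymbol x_i)}(\boldsymbol x_i)\le\gamma\delta\}\ge1-\alpha_0$. Nothing else is known about the distribution of the labels.

**(A4):** The design is chosen before any simulation. The classifier sees only $\boldsymbol x_0$, the design and the labels. Both the design and the classifier may be randomized.

A method with classifier $\widehat j$ is *valid* if

$$
\Pr\{\Delta^\mu_{\widehat j(\boldsymbol x_0)}(\boldsymbol x_0)\le\delta\}\ge1-\alpha
$$

for every $\boldsymbol x_0\in\mathscr X$, every $\mu\in\mathscr M$, and every label distribution allowed by (A3). Let $m^\star(\delta)$ be the smallest design size of a valid method.

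**Theorem 1** *Assume (A1)–(A4), and define $r$ by (1). As $\delta\to0$ with $d,p,\alpha,\gamma,s,L,K$ fixed,*

$$
m^\star(\delta)=\begin{cases}
\Theta\big(\delta^{-r-(d-r)/s}\big), & K>0,\\[2pt]
\Theta\big(\delta^{-r}\log(1/\delta)\big), & K=0\text{ and }r=p-2<d,\\[2pt]
\Theta\big(\delta^{-r}\big), & K=0\text{ and }r=\min\{d,p-1\}.
\end{cases}
$$

*Algorithm 1 attains these orders. With probability at least $1-\alpha$, its selections are $\delta$-good at all $\boldsymbol x_0\in\mathscr X$ simultaneously.*

The upper bound uses two geometric lemmas.

**Lemma 1** *Let $\ell_1,\dots,\ell_p$ be affine functions on a cube in $\mathbb R^d$. Then $\min_k\ell_k$ attains its maximum at a point having at least $d-(p-1)$ coordinates at endpoints of their ranges.*

*Proof.* Maximize $t$ subject to $t\le\ell_k(\boldsymbol y)$ for all $k$, with $\boldsymbol y$ in the cube. The optimum is attained at a vertex, where $d+1$ linearly independent constraints are active. At most $p$ of them involve $t$. The others fix distinct coordinates of $\boldsymbol y$. □

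Given instances $\nu^1,\dots,\nu^p$, call a point *$\varepsilon$-covered* if some single system has gap at most $\varepsilon$ there in all $p$ instances.

**Lemma 2** *Let $p\ge3$, $n=p-1$ and $0\le\varepsilon<p\delta/(p+1)$. There is an integer $M$, depending only on $p$ and $\varepsilon/\delta$, with the following property. Let $\nu^1,\dots,\nu^p$ be affine instances on $\mathbb R^n$. Let each of $S_1,\dots,S_n\subset[-1,1]$ meet every closed subinterval of $[-1,1]$ of length $1/M$. Suppose that $\boldsymbol y\in[-1,1]^n$ is $\varepsilon$-covered whenever $y_l\in S_l$ for some $l$. Then $\Delta_k^{\nu^k}(\boldsymbol 0)<\delta$ for some $k$.*

*Proof.* The idea is that the covered hyperplanes force the $p$ instances to vary almost proportionally near the origin, which then lets us construct an uncovered segment that is too long.

Rescale the instances so that $\delta=p+1$ and $\varepsilon<p$, and put $\tau=(p+\varepsilon)/2$. We take $M\ge2$ sufficiently large in terms of $p$ and $\varepsilon$. Constants in $O(1/M)$ depend only on $p$. The hypothesis has two consequences:

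- Every segment in $[-1,1]^n$ of length at least $1/M$ contains a covered point.
- There is a box $B$, with $[-\frac12,\frac12]^n\subseteq B\subseteq[-1,1]^n$, whose entire boundary is covered.

Suppose the conclusion fails. For each $k$, choose a system $w(k)\ne k$ such that $\ell_k=\nu^k_{w(k)}-\nu^k_k$ satisfies $\ell_k(\boldsymbol0)\ge p+1$. Let $A_k$ be the closed set on which system $k$ has gap at most $\varepsilon$ in all $p$ instances. Then $\ell_k\le\varepsilon$ on $A_k$.

*Step 1: Points where all but one system are good.* We find points $\boldsymbol v_1,\dots,\boldsymbol v_p$ and a probability vector $\lambda$ with

$$
\boldsymbol v_j\in\partial B\cap\bigcap_{k\ne j}A_k,\qquad \sum_j\lambda_j\boldsymbol v_j=\boldsymbol0.\tag{5}
$$

The convex set $\{\boldsymbol y:\ell_k(\boldsymbol y)>\varepsilon\text{ for all }k\}$ contains $\boldsymbol0$ and misses $\partial B$, so it is bounded. Put $\boldsymbol a_k=-\nabla\ell_k$. Boundedness implies that no $\boldsymbol y\ne\boldsymbol0$ has $\boldsymbol a_k^\top\boldsymbol y\le0$ for all $k$. Hence the $n+1$ vectors $\boldsymbol a_k$ generate $\mathbb R^n$ as a cone. Their linear dependence $\sum_k\omega_k\boldsymbol a_k=\boldsymbol0$ is therefore unique up to scale, and we may take all $\omega_k>0$. In particular, no $\boldsymbol a_k$ is zero.

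For small $\xi>0$, define on $\partial B$ the continuous map

$$
F(\boldsymbol y)=\sum_k\phi_k(\boldsymbol y)\boldsymbol a_k,\qquad \phi_k(\boldsymbol y)=\big(\xi-\operatorname{dist}(\boldsymbol y,A_k)\big)_+,
$$

with $\phi_k=0$ if $A_k$ is empty. At each $\boldsymbol y\in\partial B$ some $\phi_k$ is positive. If $\xi$ is small, $\phi_k(\boldsymbol y)>0$ implies $\boldsymbol a_k^\top\boldsymbol y=\ell_k(\boldsymbol0)-\ell_k(\boldsymbol y)>0$. Thus $F(\boldsymbol y)^\top\boldsymbol y>0$ on $\partial B$. It follows that $F/\|F\|_2$ is homotopic to the radial homeomorphism from $\partial B$ to the unit sphere, and so is surjective.

For each $j$ we can therefore find $\boldsymbol y\in\partial B$ and $t>0$ with $F(\boldsymbol y)+t\boldsymbol a_j=\boldsymbol0$. Uniqueness of the dependence forces $\phi_k(\boldsymbol y)>0$ for all $k\ne j$. Letting $\xi\to0$ and using compactness gives $\boldsymbol v_j$.

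The matrix $Q_{jk}=\omega_k\boldsymbol a_k^\top\boldsymbol v_j$ has positive off-diagonal entries and zero row sums. It is thus the generator of an irreducible Markov chain, whose stationary distribution $\lambda$ satisfies $\lambda^\top Q=0$. This says that $\boldsymbol a_k^\top\sum_j\lambda_j\boldsymbol v_j=0$ for every $k$, which proves (5).

*Step 2: A forbidden configuration.* Say that *$i$ beats $k$ by $t$ at $\boldsymbol y$* if $\nu_i(\boldsymbol y)-\nu_k(\boldsymbol y)\ge t$ in at least one of the $p$ instances. We claim:

**(F)** There are no $\boldsymbol y$ and $j$, with $\|\boldsymbol y\|\le1/4$, such that every system is beaten by $\tau$ at $\boldsymbol y$ by a system other than $j$.

Suppose there were. By (5), $\nu_i(\boldsymbol v_j)-\nu_k(\boldsymbol v_j)\ge-\varepsilon$ in every instance, for every $i\ne j$ and every $k$. Hence at $(1-t)\boldsymbol y+t\boldsymbol v_j$, every system is beaten by $(1-t)\tau-t\varepsilon$. This exceeds $\varepsilon$ for

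$$
0\le t\le t_0=\frac{\tau-\varepsilon}{2(\tau+\varepsilon)}.
$$

We obtain an uncovered segment in $B$ of length at least $t_0/4$. This is impossible when $M\ge4/t_0$, proving (F).

Apply (F) at the origin. The map $w$ must be onto, so it is a permutation. Moreover, $w(k)$ is the only system that beats $k$ by $p+1$ at the origin, because replacing $w(k)$ by another such system would give a map that is not onto. It follows that in every instance

$$
|\nu_i(\boldsymbol0)-\nu_k(\boldsymbol0)|<2(p+1)\quad\text{for all }i,k.\tag{6}
$$

Indeed, suppose $\nu_i(\boldsymbol0)-\nu_k(\boldsymbol0)\ge2(p+1)$, so that $w(k)=i$. Any third system $j$ either beats $k$ by $p+1$ or is beaten by $i$ by $p+1$. Then $w(k)=j$ or $w(j)=i$, and both are impossible.

*Step 3: Approximate proportionality.* For each of the $p$ instances $\nu$, put $\beta_j^\nu=\lambda_j\Delta_j^\nu(\boldsymbol v_j)\ge0$. We have $\nu_i-\nu_k=\Delta^\nu_k-\Delta^\nu_i$, and $\Delta_k^\nu(\boldsymbol v_j)\in[0,\varepsilon]$ for $k\ne j$. Therefore, for all nonnegative $q_1,\dots,q_p$,

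$$
\Big|\sum_jq_j\lambda_j(\nu_i-\nu_k)(\boldsymbol v_j)-\big(q_k\beta^\nu_k-q_i\beta^\nu_i\big)\Big|\le\varepsilon\max_jq_j.\tag{7}
$$

Taking all $q_j=1$ and using (5) and (6) gives

$$
|\beta_k^\nu-\beta_i^\nu|\le3p+2.\tag{8}
$$

Let $\beta^\star=\max_{\nu,j}\beta_j^\nu$. We show that $\beta^\star$ is large. Choose $j$ with $\lambda_j\ge1/p$. Since $\|\boldsymbol v_j\|\ge1/2$, some point $t\boldsymbol v_j$ with $0<t\le2/M$ belongs to some $A_k$. Between the origin and this point, $\ell_k$ decreases by more than $1$. By (6) and linearity,

$$
\ell_k(\boldsymbol v_j)\le2(p+1)-M/2.
$$

Thus, in instance $\nu^k$, system $w(k)$ has gap at least $M/2-2(p+1)$ at $\boldsymbol v_j$. For large $M$ this is at least $M/4>\varepsilon$. By (5), $w(k)=j$, and so $\beta^\star\ge M/(4p)$.

For $\boldsymbol u\in[0,4p]^p$, set $q_j=u_j/\beta^\star=O(1/M)$ and

$$
\boldsymbol y(\boldsymbol u)=\frac{\sum_jq_j\lambda_j\boldsymbol v_j}{1+\sum_jq_j\lambda_j}.
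$$

This is a convex combination of $\boldsymbol0,\boldsymbol v_1,\dots,\boldsymbol v_p$, with norm $O(1/M)$. Put $\theta_\nu=\max_j\beta_j^\nu/\beta^\star\in[0,1]$. By (8), $q_j\beta_j^\nu=\theta_\nu u_j+O(1/M)$. Combining this with (6) and (7) yields

$$
(\nu_i-\nu_k)(\boldsymbol y(\boldsymbol u))=(\nu_i-\nu_k)(\boldsymbol0)+\theta_\nu(u_k-u_i)+O(1/M).\tag{9}
$$

In effect, moving to $\boldsymbol y(\boldsymbol u)$ imposes a penalty $\theta_\nu u_k$ on each system $k$. Renumber the systems and instances together so that $\theta_{\nu^1}=1$.

*Step 4: Choosing the penalties.* Call the right side of (9), without its error term, the *margin* of $i$ over $k$. We find a nonempty proper subset $C$ of the systems, and penalties $u_k\in[0,p-2]$ for $k\in C$, such that for each $k\in C$ some member of $C$ has margin at least $p$ over $k$ in some instance.

If $w$ has a cycle of length less than $p$, take $C$ to be that cycle, with zero penalties. Otherwise, renumber systems $2,\dots,p$ and their instances so that $w(k)=k+1$ modulo $p$. Then

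$$
(\nu^1_2-\nu^1_3)(\boldsymbol0)+(\nu^1_3-\nu^1_1)(\boldsymbol0)\ge p+1,
$$

so at least one of the following applies.

- *$(\nu^1_2-\nu^1_3)(\boldsymbol0)\ge p-1$.* Take $C=\{2,3\}$, $u_2=0$ and $u_3=1$. The margin of $2$ over $3$ in $\nu^1$ is at least $(p-1)+1=p$. The margin of $3$ over $2$ in $\nu^2$ is at least $(p+1)-1=p$.
- *$(\nu^1_3-\nu^1_1)(\boldsymbol0)\ge2$.* Take $C=\{1,3,\dots,p\}$, $u_k=k-3$ for $3\le k\le p$, and $u_1=p-2$. For $3\le k\le p$, the margin of $w(k)$ over $k$ in $\nu^k$ is at least $(p+1)-1=p$. The margin of $3$ over $1$ in $\nu^1$ is at least $2+(p-2)=p$.

Finally, set $u_k=4p$ for $k\notin C$. By (6), the margin in $\nu^1$ of any member of $C$ over such a $k$ is at least $-2(p+1)+4p-(p-2)=p$.

For large $M$, the error in (9) is at most $p-\tau$, and $\|\boldsymbol y(\boldsymbol u)\|\le1/4$. Every system is then beaten by $\tau$ at $\boldsymbol y(\boldsymbol u)$ by a member of the proper subset $C$. This contradicts (F). □

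### 3.4 Proof of the Upper Bound

The design size is $O(h^{-(d-r)}g^{-r})$ in Case A and $O(h^{-(d-r-1)}|T|g^{-r})$ in Case B. These are the orders in Theorem 1.

We first show that, *whatever the labels are*,

$$
\min_jU_j(\boldsymbol x_0)\le\delta\quad\text{for every }\boldsymbol x_0\in\mathscr X.\tag{10}
$$

Suppose not. For each $k$ there are $\nu^k\in\mathscr V(\boldsymbol x_0)$ and a system $w(k)$ such that $\ell_k=\nu^k_{w(k)}-\nu^k_k$ satisfies $\ell_k(\boldsymbol x_0)>\delta$. Put $\varepsilon=(\gamma+2\eta)\delta$.

Every frame point within $3h$ of $\boldsymbol x_0$ is $\varepsilon$-covered by these instances. To see this, take a design point within $g$ of it. That design point is within $4h$ of $\boldsymbol x_0$, so its label has gap at most $(\gamma+\eta)\delta$ in every $\nu^k$. Gaps are $2L$-Lipschitz, and $2Lg\le\eta\delta$.

Apply Lemma 1 to a cell of the grid $h\mathbb Z^d$ that lies in $\mathscr X$ and contains $\boldsymbol x_0$. It gives a point $\boldsymbol y$ within $h$ of $\boldsymbol x_0$, with $\ell_k(\boldsymbol y)>\delta$ for all $k$, and with $d-\min\{d,p-1\}$ coordinates in $h\mathbb Z$.

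In Case A, $\boldsymbol y$ is a frame point. It is not $\varepsilon$-covered, because $\varepsilon<\delta$. This is a contradiction.

In Case B, hold those $d-(p-1)$ coordinates fixed. Move each of the other $p-1$ coordinates by at most $g$ so that it lies in $[g,1-g]$. The resulting point $\boldsymbol z$ has $\ell_k(\boldsymbol z)>(1-\eta)\delta$ for every $k$. Consider the $(p-1)$-dimensional box centered at $\boldsymbol z$ in which each free coordinate ranges over $I(z_l)$. This box lies in $\mathscr X$ and within $3h$ of $\boldsymbol x_0$. Any of its points with a free coordinate in $T$ belongs to the frame, and so is $\varepsilon$-covered.

Rescale the box to $[-1,1]^{p-1}$. By (T) and (2), Lemma 2 applies with $(1-\eta)\delta$ in place of $\delta$. It gives $\Delta_k^{\nu^k}(\boldsymbol z)<(1-\eta)\delta$ for some $k$, again a contradiction. This proves (10).

By the union bound, all labels are $\gamma\delta$-good with probability at least $1-\alpha$. On this event, fix any $\boldsymbol x_0$ and let $\nu$ be the first-order Taylor polynomial of $\mu$ at $\boldsymbol x_0$. Within distance $4h$ of $\boldsymbol x_0$, we have $|\mu_j-\nu_j|\le K(4h)^s\le\eta\delta/2$. Hence $\nu\in\mathscr V(\boldsymbol x_0)$, and

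$$
\Delta^\mu_{\widehat j(\boldsymbol x_0)}(\boldsymbol x_0)=\Delta^\nu_{\widehat j(\boldsymbol x_0)}(\boldsymbol x_0)\le\min_jU_j(\boldsymbol x_0)\le\delta.\qquad\square
$$

### 3.5 Proof of the Lower Bound

All of the lower bounds in Theorem 1 follow from one indistinguishability argument.

**Lemma 3** *Let $\mu^1,\dots,\mu^p\in\mathscr M$ be random instances, not necessarily distinct. Let $\boldsymbol x_0\in\mathscr X$ be a random point with $\Delta_k^{\mu^k}(\boldsymbol x_0)>\delta$ for every $k$. Let $H$ be the set of points that are not $\gamma\delta$-covered by these instances. If $\Pr\{\boldsymbol y\in H\}\le\pi$ for every $\boldsymbol y\in\mathscr X$, then every valid method has $m\pi\ge1-p\alpha$.*

*Proof.* Outside $H$, let the label be the lowest-numbered system that is $\gamma\delta$-good in all $p$ instances. On $H$, let it be a best system of the true instance. These labels satisfy (A3).

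Run the method on all $p$ instances with the same design and the same randomization, both independent of the instances. With probability at least $1-m\pi$, the design misses $H$. All runs then return the same system $k$ at $\boldsymbol x_0$, and the run on $\mu^k$ errs. The sum of the $p$ error probabilities is therefore at least $1-m\pi$. Validity bounds this sum by $p\alpha$. □

Write $\boldsymbol x=(\boldsymbol x',\boldsymbol x'')$ with $\boldsymbol x'\in\mathbb R^r$, and let $\boldsymbol z$ be uniform on $\mathscr X$. On $\mathbb R^r$ define

$$
b_j(\boldsymbol v)=\frac L2v_j\quad(j\le r),\qquad b_{r+1}(\boldsymbol v)=-\frac L{2r}\sum_{l=1}^rv_l,\qquad N=\max_{j\le r+1}b_j.
$$

The function $N$ is positively homogeneous and positive away from the origin, so $N(\boldsymbol v)\ge c\|\boldsymbol v\|$ for some $c>0$. Also $\min_jb_j\le0$. Below, $b_j$ and $N$ are always evaluated at $\boldsymbol x'-\boldsymbol z'$, where $\boldsymbol x$ is the covariate under consideration.

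If $K=0$ or $r=d$, put $\psi\equiv1$ and $h_0=1$. Otherwise, let

$$
\psi(\boldsymbol x)=\varphi\big((\boldsymbol x''-\boldsymbol z'')/h_0\big),\qquad h_0=(C_0\delta/K)^{1/s}.
$$

Here $\varphi$ is a fixed smooth function with values in $[0,1]$, supported in $[-1,1]^{d-r}$, with $\varphi(\boldsymbol0)=1$. For $|a|\le4\delta$, the gradient of $a\psi$ has size $O(\delta/h_0)=o(1)$ and Hölder constant $O(\delta h_0^{-s})$. Thus, for a large constant $C_0$ and small $\delta$, all instances below belong to $\mathscr M$.

For each fixed $\boldsymbol y$ and each constant $C$,

$$
\Pr\{\|\boldsymbol y'-\boldsymbol z'\|\le C\delta,\ \psi(\boldsymbol y)>0\}=O(\delta^rh_0^{d-r}).\tag{11}
$$

In the first three constructions, we take $\boldsymbol x_0=\boldsymbol z$ and obtain $\pi=O(\delta^rh_0^{d-r})$. By Lemma 3, this proves the lower bounds apart from the logarithm, which the fourth construction supplies.

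*Construction 1: $r\le p-2$.* Use two instances, both with $\mu_j=b_j$ for $j\le r+1$. For $j\ge r+2$, let $\mu_j=-2\delta$ in the first and $\mu_j=-2\delta+4\delta\psi$ in the second. Every system has gap $2\delta$ at $\boldsymbol z$ in one of the two. The instances share a best system wherever $N\ge2\delta$ or $\psi=0$, so (11) applies.

*Construction 2: $p=2$.* Here $r=1$. Let $\mu_j^k=b_j+2\delta\psi\,\mathbf 1\{j\ne k\}$. In $\mu^k$, system $k$ has gap $2\delta$ at $\boldsymbol z$. The instances share a best system wherever $|b_1-b_2|\ge2\delta$ or $\psi=0$, so (11) applies.

*Construction 3: $r=p-1\ge2$.* By (1), $\gamma\ge p/(p+1)$. Define $f$ on the integers modulo $p$ by

$$
f(0)=0,\qquad f(1)=p+1,\qquad f(t)=t\quad(2\le t\le p-1).
$$

For $t\not\equiv0$, the value $f(t)$ is the largest integer that is congruent to $t$ and at most $p+1$. Since $f(a+t)-f(a)$ is also congruent to $t$ and at most $p+1$,

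$$
f(a+t)-f(a)\le f(t).\tag{12}
$$

Take $\delta\le1$, put $\sigma=(1+\delta^d)\delta/(p+1)$, and let

$$
\mu_j^k=b_j+\sigma f(j-k)\psi.
$$

In $\mu^k$, system $k$ has gap $(p+1)\sigma\in(\delta,2\delta]$ at $\boldsymbol z$.

Suppose $\boldsymbol y\in H$. Then $\psi(\boldsymbol y)>0$, since otherwise the instances coincide at $\boldsymbol y$. Every system $j$ trails some $i(j)\ne j$ by more than $\gamma\delta$ in some instance. By (12),

$$
e_j:=b_{i(j)}-b_j+\sigma f(i(j)-j)-\frac{p\delta}{p+1}>0.
$$

Choose a cycle of the map $j\mapsto i(j)$, and let $q$ be its length.

If $q=p$, then $b_{i(j)}-b_j>-2\delta$ along a cycle through all systems. The values $b_j$ therefore differ by at most $2p\delta$. Hence $N\le2p\delta$, and (11) applies.

If $q<p$, the sum of $f(i(j)-j)$ around the cycle is a multiple of $p$. It is at most $q(p+1)<(q+1)p$, and so is at most $qp$. The terms $b_{i(j)}-b_j$ cancel around the cycle, giving

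$$
\sum_{j\text{ in the cycle}}e_j\le qp\Big(\sigma-\frac\delta{p+1}\Big)\le p\delta^{d+1}.
$$

Thus, for some $i\ne j$, the nonconstant affine function $b_i-b_j$ of $\boldsymbol z'$ lies in a prescribed interval of length $p\delta^{d+1}$. A union bound over the pairs shows that this has probability $O(\delta^{d+1})$, which is $O(\delta^rh_0^{d-r})$.

*Construction 4: $K=0$ and $r=p-2<d$.* Let $J=\lfloor\log_2(L/(4\delta))\rfloor$. Draw $t$ uniformly from $\{2^{-1},\dots,2^{-J}\}$, independently of $\boldsymbol z$. Use two affine instances with $\mu_j=b_j$ for $j\le p-1$ and with

$$
\mu_p(\boldsymbol x)=4\delta\Big(1-\frac{x_{r+1}}t\Big)\qquad\text{or}\qquad\mu_p(\boldsymbol x)=4\delta\Big(1-\frac{x_{r+1}}{4t}\Big).
$$

Both are in $\mathscr M$. At $\boldsymbol x_0=(\boldsymbol z',2t,0,\dots,0)$, the two values of $\mu_p$ are $-4\delta$ and $2\delta$, and all other means vanish. So every system has gap greater than $\delta$ there in one of the instances.

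A point $\boldsymbol y$ with $y_{r+1}=u$ can belong to $H$ only if

$$
4\delta(1-u/t)<N<4\delta(1-u/(4t)).
$$

By homogeneity, the set $\{N\le a\}\subset\mathbb R^r$ has volume $\kappa a_+^r$ for a constant $\kappa$. Therefore

$$
\Pr\{\boldsymbol y\in H\mid t\}\le\kappa(4\delta)^r\Big[\Big(1-\frac u{4t}\Big)_+^r-\Big(1-\frac ut\Big)_+^r\Big]\le\kappa r(4\delta)^r\,\frac ut\,\mathbf 1\{u\le4t\}.
$$

The sum of $(u/t)\mathbf 1\{u\le4t\}$ over dyadic $t$ is at most $8$. Hence $\pi=O(\delta^r/J)$, and Lemma 3 gives $m=\Omega(\delta^{-r}\log(1/\delta))$. This completes the proof of Theorem 1. □

**Remark 1** No finite design is valid when $\gamma=1$. Take the two instances $\mu_2=L(x_1-z_1)\pm(\delta+\xi)$, with all other means zero. Every system has gap $\delta+\xi$ at $\boldsymbol z$ in one of them, while $H\subseteq\{\boldsymbol y:L|y_1-z_1|<\xi\}$. Apply Lemma 3 and let $\xi\downarrow0$.

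**Remark 2** Constructions 1, 2 and 4 work even if every label is an exactly best system. Construction 3 uses the freedom that a PGS guarantee leaves in choosing among good systems. The threshold $p/(p+1)$ therefore describes what follows from that guarantee alone. A classifier that knows more about a particular R&S procedure might do better.

**Remark 3** When $p\ge3$ and $\gamma<p/(p+1)$, the order $\delta^{-(d+r)/2}$ for $s=2$ and $K>0$ is necessary even if the means are polynomials of degree at most two. In Construction 1, use $\mu_j=\pm2\delta-c\|\boldsymbol x''-\boldsymbol z''\|_2^2$ for $j\ge r+2$, with a small constant $c>0$. The two instances share a best system unless $N+c\|\boldsymbol y''-\boldsymbol z''\|_2^2<2\delta$, an event of probability $O(\delta^{r+(d-r)/2})$.

## 4 COMPARISON WITH VOTING AND METAMODELING

A *voting classifier* selects a system maximizing $\sum_iW_i\mathbf 1\{R(\boldsymbol x_i)=j\}$. The weights $W_i\ge0$ sum to one and may depend on $\boldsymbol x_0$ and the design, but not on the labels. This includes the classifier of Keslin et al. (2022), with any metric and any number of neighbors chosen without reference to the labels. The next result shows that voting cannot realize the savings in Theorem 1.

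**Theorem 2** *Assume (A1)–(A4) and $p\ge3$. As $\delta\to0$ with the other parameters fixed, the smallest design size of a valid voting classifier is $\Theta(\delta^{-d})$. This holds even when $K=0$.*

*Proof.* For the upper bound, take $\alpha_0=\alpha$ and use one nearest neighbor on a grid of spacing at most $(1-\gamma)\delta/(2L)$. This is valid because gaps are $2L$-Lipschitz.

For the lower bound, let $\boldsymbol z$ be uniform on $\mathscr X$, and let $\boldsymbol u$ be independently uniform on the Euclidean unit sphere. With $c=L/\sqrt d$, set

$$
\mu_1(\boldsymbol x)=-\mu_2(\boldsymbol x)=c\,\boldsymbol u^\top(\boldsymbol x-\boldsymbol z),\qquad\mu_3=2\delta,\qquad\mu_j=-2\delta\quad(j>3).
$$

Let every label be a best system. Only system 3 is $\delta$-good at $\boldsymbol z$. Only labels 1, 2 and 3 occur, so system 3 needs weight at least $1/3$ to win the vote.

Choose a constant $A$ with $\Pr\{|u_1|\le2/(cA)\}\le1/12$. Except with probability at most $m(2A\delta)^d$, no design point is within $A\delta$ of $\boldsymbol z$. Condition on such a design and $\boldsymbol z$, and on the weights at $\boldsymbol z$. Each label then equals 3 with probability at most $1/12$. By Markov's inequality, system 3 wins with probability at most $1/4$. Validity requires

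$$
2/3<1-\alpha\le1/4+m(2A\delta)^d,
$$

so $m=\Omega(\delta^{-d})$. □

For $p\ge3$, voting is thus order-optimal exactly when $r=d$. This always holds if $p\ge d+2$, as in the baseline and inventory problems of Keslin et al. (2022). It fails for the dimensions $d=p=5$ of their largest-$d$ benchmark.

Retaining the simulation outputs permits a still smaller design. With enough replications per point, multilinear interpolation of the sample means needs only $O(\delta^{-d/s})$ design points when $K>0$, and a bounded number when $K=0$. For $K>0$, Theorem 1 therefore shows that keeping only the labels increases the design size by a factor of order at least $\delta^{-r(1-1/s)}$. Table 1 gives examples.

**Table 1:** Exponent of $1/\delta$ in the worst-case design size. An asterisk marks an additional factor $\log(1/\delta)$.

| $d$ | $p$ | $\gamma$ | Voting | Best classifier, affine means | Best classifier, $s=2$, $K>0$ | Interpolation, $s=2$, $K>0$ |
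|---|---|---|---|---|---|---|
| 3 | 5 | $[0,1)$ | 3 | 3 | 3 | 1.5 |
| 5 | 5 | $[0,5/6)$ | 5 | 3* | 4 | 2.5 |
| 5 | 5 | $[5/6,1)$ | 5 | 4 | 4.5 | 2.5 |
| 10 | 3 | $[0,3/4)$ | 10 | 1* | 5.5 | 5 |
| 10 | 3 | $[3/4,1)$ | 10 | 2 | 6 | 5 |

These entries are asymptotic orders and not empirical results. We have not optimized the constants, and our choice of $M$ grows without bound as $\gamma$ approaches $p/(p+1)$ from below. Practical constants, and the corresponding orders for designs that adapt to earlier labels, are left open.

## REFERENCES

Boutilier, C., R. Patrascu, P. Poupart, and D. Schuurmans. 2006. "Constraint-Based Optimization and Utility Elicitation Using the Minimax Decision Criterion". *Artificial Intelligence* 170(8–9):686–713.

Eckman, D. J., M. Plumlee, and B. L. Nelson. 2022. "Plausible Screening Using Functional Properties for Simulations with Large Solution Spaces". *Operations Research* 70(6):3473–3489.

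Goldberg, P. W., and F. J. Marmolejo-Cossío. 2018. "Learning Convex Partitions and Computing Game-Theoretic Equilibria from Best Response Queries". arXiv:1807.06170.

Kedad-Sidhoum, S., A. Medvedev, and F. Meunier. 2023. "Finite Adaptability in Two-Stage Robust Optimization: Asymptotic Optimality and Tractability". arXiv:2305.05399.

Keslin, G., B. L. Nelson, M. Plumlee, B. K. Pagnoncelli, and H. Rahimian. 2022. "A Classification Method for Ranking and Selection with Covariates". In *Proceedings of the 2022 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Keslin, G., B. L. Nelson, B. Pagnoncelli, M. Plumlee, and H. Rahimian. 2025. "Ranking and Contextual Selection". *Operations Research* 73(5):2695–2707.

Klee, V. 1951. "On Certain Intersection Properties of Convex Sets". *Canadian Journal of Mathematics* 3:272–275.

Korostelev, A. P., and A. B. Tsybakov. 1993. *Minimax Theory of Image Reconstruction*. New York: Springer.

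Lehel, J., and G. Tóth. 2021. "On the Hollow Enclosed by Convex Sets". arXiv:2105.14306.

Micchelli, C. A., and T. J. Rivlin. 1977. "A Survey of Optimal Recovery". In *Optimal Estimation in Approximation Theory*, 1–54. New York: Plenum Press.

Shen, H., L. J. Hong, and X. Zhang. 2021. "Ranking and Selection with Covariates for Personalized Decision Making". *INFORMS Journal on Computing* 33(4):1500–1519.
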